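# Interaction Field Matching for Arbitrary Distributions: A Sharp Decay Threshold and an Unconditional Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction Field Matching (IFM) transfers data by moving samples along the lines of a vector field between two plates. Its main theorem asserts exact transport between continuous, compactly supported distributions on $\mathbb R^D$, for every superposition of proper pair fields. We prove exact transport between **arbitrary** probability measures, with no pair structure, provided the flux through large spheres vanishes. Decay $o(|w|^{-D})$ of the field is enough. This rate is sharp: for every $D\ge2$ we construct a proper field with decay $O(|w|^{-D})$ for which the sampler reaches the target with probability zero. The original statement therefore needs an additional hypothesis, although we prove that it needs no decay when $D=1$. We also give a modified sampler that is exact in every dimension with no condition at infinity, and that leaves prescribed balls with the smallest possible probability.

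## 1 Introduction

Field-based generative models are an alternative to diffusion and flow matching (Lipman et al., 2023). They began with Poisson flows (Xu et al., 2022) and were extended to data-to-data transfer by Electrostatic Field Matching (Kolesov et al., 2025, EFM). Interaction Field Matching (Manukhov et al., 2026, IFM) replaced the Coulomb law by a general interaction between source and target particles.

The framework rests on Theorem 3.3 of Manukhov et al. (2026), which we call the *IFM theorem*. It states that a stochastic map $T$, which follows field lines and decides at each plate whether to stop, sends the source $\mathbb P$ to the target $\mathbb Q$. The theorem excludes Gaussian sources, empirical measures and data on submanifolds. It also gives no estimate of how far trajectories travel.

Our **main contributions** are the following.

1. **Arbitrary distributions (§3.3).** For any two probability measures and any flux-conserving field that is regular enough to define $T$, the only possible failure is escape to infinity. Its probability is at most the limiting outward flux through large spheres.
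2. **An unconditional sampler (§3.3).** A modified map $T^\circ$ is exact for every such field. For compactly supported data it can be run inside a ball just large enough to contain the data.
3. **Sharpness (§3.4).** For every $D\ge2$ the IFM theorem fails at the critical decay rate. For $D=1$ it holds without decay.

As an application (§4), we prove that EFM is exact for all pairs of probability measures, and we compute how often its trajectories leave a large ball.

## 2 Background and Related Works

We fix notation (§2.1), recall IFM (§2.2) and describe what earlier results leave open (§2.3).

### 2.1 Electrostatics

Put $N=D+1$ and write points of $\mathbb R^N$ as $w=(x,z)$. The Borel probability measures $\mathbb P$ and $\mathbb Q$ lie on the plates $\{z=0\}$ and $\{z=L\}$, whose union is $\Sigma$. We write $B_R=\{|w|<R\}$, $\mathbf n=w/|w|$ and $t_\pm=\max(\pm t,0)$. Surface measure is $dS$, and $S_D$ is the area of the unit sphere in $\mathbb R^{D+1}$. The electrostatic field is

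$$
\mathbf E^{\rm C}(w)=\int K(w-a)\,d(\mathbb P-\mathbb Q)(a),\qquad K(w)=\frac{w}{S_D|w|^{D+1}}. \tag{1}
$$

### 2.2 Interaction Field Matching

IFM assigns a field $\mathbf E_{ab}$ to each source point $a$ and target point $b$. It requires three properties: the lines of $\mathbf E_{ab}$ run from $a$ to $b$, their flux is conserved, and the total field is a superposition

$$
\mathbf E=\int\mathbf E_{ab}\,d\pi(a,b)
$$

over a transport plan $\pi$. We normalize the flux of a pair to one and use the following precise form of these requirements.

The field $\mathbf E$ is **proper** if $\int\|\mathbf E_{ab}\|_{L^1(B_R)}\,d\pi<\infty$ for all $R$, and each pair has a probability measure $\eta_{ab}$, measurable in $(a,b)$, on simple finite-length lines of $\mathbf E_{ab}$ from $a$ to $b$, such that

$$
\int f|\mathbf E_{ab}|\,dw=\iint_\gamma f\,ds\,d\eta_{ab}(\gamma)\qquad\text{for all Borel }f\ge0.
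$$

The IFM theorem asserts that $T$ sends $\mathbb P$ to $\mathbb Q$ for every proper field, when both distributions are continuous and compactly supported.

### 2.3 Limitations of existing guarantees

**1. Lines that cross the target.** Shlenskii et al. (2026a) identify forward-only IFM with conditional flow matching. For general fields they rely on the IFM theorem. Lee et al. (2026) prove transport by the first-hitting map for a smooth source and a target on a compact manifold of codimension at least two. They require the field to point toward the target and to lose no flux at infinity; the latter is the closest antecedent of our condition (4). They note that in codimension one lines may pass through the target, and they leave singular sources aside. Both features are present in IFM.

**2. Existence of paths versus a given sampler.** Smirnov (1993) and Paolini and Stepanov (2012) decompose integrable fields into curves. Ambrosio et al. (2025) treat the locally integrable case, where curves may go to infinity. These theorems produce some family of curves, whereas IFM prescribes a local rule. Our Lemma A.1 is an elementary decomposition of this kind. We join its lines by a Markov chain, a standard device for network flows that Lovász (2021) uses on measurable spaces.

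**3. Training volume.** The EFM and IFM theorems do not bound the region that trajectories visit. The strings of Manukhov et al. (2026) and the capacitor chains of Shlenskii et al. (2026b) keep the lines between the plates by changing the field. Our bounds apply to a given field.

## 3 Transport Along Field Lines

An example in §3.1 shows what can go wrong. We then state our assumptions (§3.2), the main theorem (§3.3) and its sharpness (§3.4). All proofs are in Appendix A.

### 3.1 Motivation: rotations can average to a drift

A dipole field is symmetric about its axis. Adding a rotation about this axis twists its lines, but they still join the two charges. For $D=2$, consider

$$
\mathbf E_{ab}(w)=K(w-a)-K(w-b)+\kappa\,(b-a)\times(w-a).
$$

Give $\mathbb P$ and $\mathbb Q$ the same radial, bounded, compactly supported density, and couple $a=(a_1,a_2,0)$ with $b=(a_2,-a_1,L)$. The total field is

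$$
\mathbf E^{\rm C}+\kappa L\,\mathbf e_z\times w-\kappa\Big(\int|a|^2d\mathbb P\Big)\mathbf e_z .
$$

For large $\kappa$ it points downward everywhere, so no sample reaches the target. This field grows at infinity. In §3.4 we obtain the same effect with a decaying field and the independent plan.

### 3.2 Properties of admissible fields

A field $\mathbf E\in L^1_{\rm loc}(\mathbb R^N;\mathbb R^N)$ is **admissible** for $(\mathbb P,\mathbb Q)$ if it has the following properties.

**1. Flux conservation.** $\operatorname{div}\mathbf E=\mathbb P-\mathbb Q$ in the sense of distributions.

**2. Well-defined lines.** $\mathbf E$ is locally Lipschitz on $\mathbb R^N\setminus\Sigma$.

**3. Locally finite flux through the plates.** For every $R$,

$$
\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\int_{B_R\cap\{\operatorname{dist}(w,\Sigma)<\varepsilon\}}|E_z|\,dw<\infty .
$$

The last two properties make the sampler well defined. Property 3 holds whenever the one-sided limits $E_z^\pm$ used by IFM exist in $L^1_{\rm loc}$, and it also allows point charges. The field may have zeros, closed orbits and singularities on the plates.

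From now on, a *line* of $\mathbf E$ is a maximal integral curve in $\{w\notin\Sigma:\mathbf E(w)\ne0\}$. The lines with at least one endpoint carry a canonical flux measure $\Lambda$ (Lemma A.1). Let $o$ and $i$ be the images of $\Lambda$ under the starting point and the terminal point. They measure the flux leaving and entering each part of the plates.

**Lemma 3.1 (Balance on the plates).** *For an admissible field, $o$ and $i$ are locally finite measures on $\Sigma$, and*

$$
m:=\mathbb P+i=\mathbb Q+o. \tag{2}
$$

Call $R$ **regular** if $\mathbb P(\partial B_R)=\mathbb Q(\partial B_R)=0$ and $R$ is a Lebesgue point of $r\mapsto\mathbf E(r\,\cdot)\in L^1(\partial B_1)$. Almost every radius is regular. The outward and inward fluxes are

$$
J^\pm(R)=\int_{\partial B_R}(\mathbf E\cdot\mathbf n)_\pm\,dS.
$$

### 3.3 Main theorem

**The map $T$.** Start at $X\sim\mathbb P$. At a point $a\in\Sigma$, stop with probability $\frac{d\mathbb Q}{dm}(a)$. Otherwise choose a line leaving $a$ in proportion to its flux, follow it to its end, and repeat. In the regular setting of IFM this is exactly the IFM map (Appendix A.2).

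**The map $T^\circ$.** Fix regular radii $R_1<R_2<\dots\to\infty$, and put $J_k^\pm=J^\pm(R_k)$ and $c_k=\min(J_k^+,J_k^-)$. Run $T$ with the following additional rule at each sphere $\partial B_{R_k}$.

- On arrival from inside, turn back with probability $c_k/J_k^+$. To turn back, jump to a point drawn from $(\mathbf E\cdot\mathbf n)_-\,dS/J_k^-$ and continue inward.
- On arrival from outside, turn back with probability $c_k/J_k^-$. To turn back, jump to a point drawn from $(\mathbf E\cdot\mathbf n)_+\,dS/J_k^+$ and continue outward.
- Otherwise pass through the sphere.

Re-entry according to boundary flux is used in nonequilibrium umbrella sampling (Warmflash et al., 2007), and boundary jumps appear in piecewise deterministic samplers (Bierkens et al., 2023). The rule above lets only the net flux cross each sphere.

**Theorem 3.2 (Transport between arbitrary distributions).** *Let $\mathbb P,\mathbb Q$ be any Borel probability measures on the two plates, let $\mathbf E$ be admissible, and let $X\sim\mathbb P$.*

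**(a)** *Almost surely, the trajectory of $T$ either stops after finitely many lines or tends to infinity. The sub-probability law $\widehat{\mathbb Q}$ of its stopping point satisfies $\widehat{\mathbb Q}\le\mathbb Q$. Thus $T(X)\sim\mathbb Q$ if and only if escape has probability zero.*

**(b)** *For every regular $R$,*

$$
\Pr\big(\text{the trajectory of }T\text{ is not contained in }\overline B_R\big)\le\mathbb P(B_R^c)+J^+(R). \tag{3}
$$

*In particular, $T(X)\sim\mathbb Q$ whenever*

$$
\liminf_{R\to\infty}\frac1R\int_{R<|w|<2R}(\mathbf E\cdot\mathbf n)_+\,dw=0. \tag{4}
$$

**(c)** *With no condition at infinity, $T^\circ$ stops after finitely many steps almost surely, and $T^\circ(X)\sim\mathbb Q$. For every $k$,*

$$
\Pr\big(\text{the trajectory of }T^\circ\text{ is not contained in }\overline B_{R_k}\big)=\max\{\mathbb P(B_{R_k}^c),\,\mathbb Q(B_{R_k}^c)\}. \tag{5}
$$

Condition (4) holds if $|\mathbf E(w)|=o(|w|^{-D})$, and also if $\int|\mathbf E|/(1+|w|)\,dw<\infty$.

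Parts (a) and (b) also control truncation. Suppose that the right side of (3) is $\delta<1$, and discard the runs that are not contained in $\overline B_R$. The accepted samples have density at most $1/(1-\delta)$ with respect to $\mathbb Q$. Their KL divergence from $\mathbb Q$ is therefore at most $-\log(1-\delta)$.

The probability in (5) is the smallest possible for any process that starts with law $\mathbb P$ and ends with law $\mathbb Q$. If $B_{R_1}$ contains both supports, $T^\circ$ never uses the field outside $\overline B_{R_1}$.

### 3.4 Realization of a critical field

The rate $o(|w|^{-D})$ cannot be relaxed to $O(|w|^{-D})$, even under all the hypotheses of the IFM theorem.

**Theorem 3.3 (Failure at the critical rate).** *Let $D\ge2$, let $\mathbb P,\mathbb Q$ have continuous compactly supported densities, and let $\pi=\mathbb P\otimes\mathbb Q$. There is a proper admissible field $\mathbf E=\int\mathbf E_{ab}\,d\pi$ such that:*

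- *each $\mathbf E_{ab}$ differs from the Coulomb dipole by a smooth, compactly supported, divergence-free field;*
- *$|\mathbf E(w)|=O(|w|^{-D})$ as $|w|\to\infty$;*
- *$E_z<0$ everywhere off the plates.*

*The trajectory of $T$ almost surely tends to infinity without meeting the target plate.*

The proof of the IFM theorem exchanges a limit at infinity with the integral over $\pi$ (Manukhov et al., 2026, Lemma A.3), and this example shows that the exchange can fail. The example does not affect the Coulomb and string fields studied there, which decay fast enough for compactly supported data.

In the plane, topology rules out such an example.

**Theorem 3.4 (No decay is needed for $D=1$).** *Let $D=1$ and let $\mathbb P,\mathbb Q$ be any compactly supported probability measures. If $\mathbf E$ is proper, admissible and locally bounded outside some compact set, then $T(X)\sim\mathbb Q$.*

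## 4 Electrostatic Illustration

For the Coulomb field the hypotheses of Theorem 3.2 are automatic, and (3) is asymptotically an equality.

**Theorem 4.1 (EFM and its training volume).** *Let $\mathbf E=\mathbf E^{\rm C}$, and let $e(R)$ be the probability that the trajectory of $T$ is not contained in $\overline B_R$.*

**(a)** *For all Borel probability measures $\mathbb P,\mathbb Q$ on the plates, $\mathbf E$ is admissible and $T(X)\sim\mathbb Q$.*

**(b)** *If both supports lie in $\overline B_r$, then*

$$
e(R)\le\frac{\sqrt{D+1}\;W_1(\mathbb P,\mathbb Q)}{R-r}\qquad(R\ge2r),
$$

*where $W_1$ is the Wasserstein distance in $\mathbb R^{D+1}$.*

**(c)** *If both measures have bounded compactly supported densities, put $\mathbf p=\int a\,d(\mathbb P-\mathbb Q)(a)$, so that $|\mathbf p|\ge L$. Then*

$$
e(R)=\frac{S_{D-1}}{S_D}\,\frac{|\mathbf p|}{R}+O(R^{-2}).
$$

In the setting of (c), a ball that contains all but a fraction $\delta$ of the EFM trajectories must have radius of order $1/\delta$. With the same field, $T^\circ$ is exact inside a fixed ball.

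## 5 Discussion

Exact transport does not depend on densities, compact support or a decomposition into pairs. For admissible fields the only obstruction is escape to infinity, which can be excluded by checking (4) or by using $T^\circ$.

Condition (4) is sharp as a decay condition, but an individual field may transport correctly without it. The map $T^\circ$ makes jumps and requires sampling from the flux on spheres. All our results concern the exact field; errors from learning and numerical integration are not treated.

## Appendix A. Properties and Proofs

### A.1 Properties of field lines

We work slightly more generally, so that spheres can be treated like plates. A *wall* is a hyperplane or a sphere, and $d_C$ denotes the distance to a wall $C$.

In this subsection $\Sigma$ is any finite union of walls. The field $\mathbf F\in L^1_{\rm loc}$ is locally Lipschitz off $\Sigma$, and $\operatorname{div}\mathbf F=\rho$ is a signed Radon measure carried by $\Sigma$. We assume that the right side of (7) below is finite for every wall $C\subset\Sigma$ and every bounded open set $O$.

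Put $U=\{w\notin\Sigma:\mathbf F(w)\ne0\}$, $\mathbf v=\mathbf F/|\mathbf F|$ and $\lambda=|\mathbf F|\,dw$. Let $\Phi_s(w)$, $-\ell_-(w)<s<\ell_+(w)$, be the maximal flow of $\mathbf v$ in $U$. The functions $\ell_\pm$ are lower semicontinuous. By Liouville's theorem, the local flow of $\mathbf F$ preserves volume off $\Sigma$, and $\Phi$ preserves $\lambda$.

A line has a starting point if $\ell_-<\infty$ and a terminal point if $\ell_+<\infty$. Let $\Gamma$ be the set of lines with at least one endpoint, and let $U_\Gamma$ be their union.

**Lemma A.1 (Flux measure).** *There is a $\sigma$-finite measure $\Lambda$ on $\Gamma$ such that*

$$
\int_\Gamma\int_\gamma f\,ds\,d\Lambda(\gamma)=\int_{U_\Gamma}f\,d\lambda\qquad\text{for all Borel }f\ge0. \tag{6}
$$

*The endpoints of $\Lambda$-almost every line lie on $\Sigma$.*

*Proof.* Mark the midpoint of each finite line. On each half-infinite line, mark the point at arclength one from its endpoint. This identifies $\Gamma$ with a Borel subset of $U$. The map $(\gamma,s)\mapsto\Phi_s(\gamma)$ is a Borel isomorphism from $\{-\ell_-(\gamma)<s<\ell_+(\gamma)\}$ onto $U_\Gamma$. The pullback of $\lambda$ is invariant under those translations in $s$ that stay in this domain.

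Let $\Gamma_j=\{\gamma\in\Gamma\cap B_j:\ell_\pm(\gamma)>1/j\}$. On $\Gamma_j\times(-1/j,1/j)$ the pullback is finite, so translation invariance gives it the form $\Lambda\otimes ds$. These measures are consistent as $j$ grows. Countably many translates of subsets of these rectangles cover the domain, which proves (6).

A terminal point outside $\Sigma$ must be a zero of $\mathbf F$. By ODE uniqueness, the orbit of $\dot w=\mathbf F(w)$ takes infinite time to reach it. The forward orbit therefore stays in some member $Y$ of a fixed compact exhaustion of $\mathbb R^N\setminus\Sigma$.

The points whose forward orbits stay in $Y$ form a compact set. The time-one map sends this set injectively into itself and preserves volume. By Poincaré's theorem almost all its points are recurrent, and a recurrent point of $U$ cannot converge to a zero. Hence the lines ending outside $\Sigma$ have $\lambda$-null union, and they are $\Lambda$-null by (6). For starting points, apply the same argument to $-\mathbf F$. ∎

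**Lemma A.2 (Balance law).** *The measures $o$ and $i$ of starting and terminal points satisfy*

$$
(o+i)(C\cap O)\le\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\int_{O\cap\{d_C<\varepsilon\}}|\mathbf F\cdot\nabla d_C|\,dw \tag{7}
$$

*for every wall $C\subset\Sigma$ and bounded open $O$. They are locally finite, and $o-i=\rho$.*

*Proof.* Suppose that a line has an endpoint in $C\cap O$. For all small $\varepsilon$, it has an arc next to that endpoint which lies in $O\cap\{d_C<\varepsilon\}$ and along which $d_C$ runs between $0$ and $\varepsilon$. On this arc $\int|\mathbf v\cdot\nabla d_C|\,ds\ge\varepsilon$. The arcs at the two ends of a line are disjoint for small $\varepsilon$. Fatou's lemma and (6) give (7), and hence local finiteness.

Let $\varphi\in C_c^1(\mathbb R^N)$. On $U\setminus U_\Gamma$ the flow exists for all $s$ and preserves $\lambda$. Differentiating $\int_{U\setminus U_\Gamma}\varphi\circ\Phi_s\,d\lambda$ at $s=0$ gives

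$$
\int_{U\setminus U_\Gamma}\mathbf F\cdot\nabla\varphi\,dw=0.
$$

Dominated convergence applies here because the flow has unit speed.

By (6), almost every line in $\Gamma$ has finite length in every ball. An infinite end of such a line tends to infinity, since returning to $B_R$ arbitrarily late would give infinite length in $B_{R+1}$. Therefore

$$
\int_\gamma\mathbf v\cdot\nabla\varphi\,ds=\varphi(\text{end})-\varphi(\text{start}),
$$

where a missing endpoint contributes zero. Integration against $\Lambda$ yields $-\int\varphi\,d\rho=\int\mathbf F\cdot\nabla\varphi\,dw=\int\varphi\,d(i-o)$. ∎

Lemma 3.1 is the case $\mathbf F=\mathbf E$.

**Corollary A.3 (One-sided flux).** *Suppose that $\mathbf F$ vanishes on one side of a wall $C$, that $\rho|_C=g\,dS$, and that $\varepsilon^{-1}|\mathbf F\cdot\nabla d_C|\mathbf 1_{\{d_C<\varepsilon\}}\,dw\to|g|\,dS$ vaguely. Then $o|_C=g_+\,dS$ and $i|_C=g_-\,dS$.*

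*Proof.* Shrinking $O$ to compact subsets of $C$ in (7) gives $o+i\le|g|\,dS$ on $C$. Lemma A.2 gives $o-i=g\,dS$ there. The claim follows from minimality of the Jordan decomposition. ∎

### A.2 Definition of the stochastic maps

**The map $T$.** Let $h=d\mathbb Q/dm$, chosen with values in $[0,1]$ and equal to zero on the source plate. Then $o=(1-h)m$. Disintegrate the restriction of $\Lambda$ to lines with a starting point as $\int\Lambda_a\,do(a)$. At $a$, the map stops with probability $h(a)$ and otherwise follows a line drawn from $\Lambda_a$. A line with no terminal point is followed forever.

**Agreement with IFM.** Suppose that $\mathbb P,\mathbb Q$ have densities and that the limits $E_z^\pm$ from above and below exist in $L^1_{\rm loc}$. Suppose also, as the IFM definition does implicitly, that at most one line leaves each point on each side. Apply Corollary A.3 to the restrictions of $\mathbf E$ to the two sides of a plate. This gives

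$$
o=\big[(E_z^+)_++(E_z^-)_-\big]dx,\qquad i=\big[(E_z^+)_-+(E_z^-)_+\big]dx,
$$

where the first term in each bracket comes from the upper side.

The initial direction is therefore chosen with weights $(E_z^+)_+$ and $(E_z^-)_-$. At an arrival point where the two limits have opposite signs, $o$ has density zero and the sample stops. Where the signs agree, it stops with probability $(1-|E_z^{\rm after}|/|E_z^{\rm before}|)_+$ and otherwise crosses the plate. These are the rules of Manukhov et al. (2026, Appendix A.2).

**The map $T^\circ$.** Let $G_1=B_{R_1}$ and $G_k=\{R_{k-1}<|w|<R_k\}$ for $k\ge2$. Put $j_k^\pm=(\mathbf E\cdot\mathbf n)_\pm\,dS$ on $\partial B_{R_k}$, and $j_0^\pm=0$. The entry and exit measures of $G_k$ are

$$
j_k^{\rm in}=j_{k-1}^++j_k^-,\qquad j_k^{\rm out}=j_{k-1}^-+j_k^+ .
$$

Approximate $\mathbf 1_{B_{R_k}}$ by piecewise linear radial cutoffs. Since $R_k$ is regular, this gives

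$$
\operatorname{div}(\mathbf E\mathbf 1_{B_{R_k}})=(\mathbb P-\mathbb Q)|_{B_{R_k}}-j_k^++j_k^-.
$$

Testing with the constant function one gives

$$
J_k^+-J_k^-=\mathbb Q(B_{R_k}^c)-\mathbb P(B_{R_k}^c). \tag{8}
$$

The field $\mathbf E\mathbf 1_{G_k}$ satisfies the assumptions of A.1, with the plates and the bounding spheres as walls. By Lemma A.2, its endpoint measures $o_k,i_k$ are finite and

$$
m_k:=\mathbb P|_{G_k}+j_k^{\rm in}+i_k=\mathbb Q|_{G_k}+j_k^{\rm out}+o_k. \tag{9}
$$

A state of $T^\circ$ consists of a shell label $k$ and a point on the walls of that shell. The initial state is $X$ with the label of its shell. With probabilities

$$
\frac{d\mathbb Q|_{G_k}}{dm_k},\qquad\frac{dj_k^{\rm out}}{dm_k},\qquad\frac{do_k}{dm_k},
$$

the sample respectively stops, applies the sphere rule of §3.3, or follows a line of $\mathbf E\mathbf 1_{G_k}$ chosen by disintegration. Passing through a sphere changes the label.

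This agrees with the description in §3.3. On the spheres, Corollary A.3 gives $o_k=j_k^{\rm in}$ and $i_k=j_k^{\rm out}$. These measures are mutually singular, so the sphere rule is applied exactly on arrival. On the plates inside $G_k$ the rule is that of $T$, since by (6) shortening a line does not change its flux.

### A.3 Proof of the main theorem

We use the standard minimality property of Green measures. If a sub-Markov kernel $\mathcal K$ and measures $\mu,m$ satisfy $\mu+m\mathcal K\le m$, then induction on the partial sums gives

$$
\sum_{t\ge0}\mu\mathcal K^t\le m. \tag{10}
$$

Thus $m$ bounds the expected number of visits of the chain started from $\mu$. In particular, choices made on $m$-null sets do not affect the samplers.

**Part (a).** The successive plate points of $T$ form a chain with kernel

$$
\mathcal K(a,A)=(1-h(a))\,\Lambda_a(\gamma\text{ has a terminal point in }A).
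$$

We have $m\mathcal K\le i$, so $\mathbb P+m\mathcal K\le m$ by (2). By (10), the expected visit measure $g$ satisfies $g\le m$. Hence

$$
\widehat{\mathbb Q}=hg\le hm=\mathbb Q.
$$

The expected counting measure of the traversed lines is $\int(1-h(a))\Lambda_a\,dg(a)\le\Lambda$. With (6), this gives

$$
\mathbb E\int_{\rm trajectory}f\,ds\le\int f|\mathbf E|\,dw\qquad\text{for all Borel }f\ge0. \tag{11}
$$

Both $m$ and $|\mathbf E|\,dw$ are locally finite. Almost surely, therefore, every ball contains finitely many plate visits and a finite length of the trajectory.

If the trajectory does not stop, then either its last line is infinite or its plate points tend to infinity. In both cases it has infinite total length. Having finite length in every ball, it tends to infinity. Finally, $\mathbb Q-\widehat{\mathbb Q}$ is a nonnegative measure whose mass is the escape probability.

**Part (b).** A trajectory that starts in $B_R$ and reaches radius $R+\varepsilon$ satisfies

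$$
\int_{\rm trajectory}\mathbf 1_{\{R<|w|<R+\varepsilon\}}(\mathbf v\cdot\mathbf n)_+\,ds\ge\varepsilon .
$$

By (11), this event has probability at most $\varepsilon^{-1}\int_R^{R+\varepsilon}J^+(r)\,dr$. Let $\varepsilon\downarrow0$ and add the probability of starting outside $B_R$. This proves (3).

The expression in (4) is the average of $J^+$ over $[R,2R]$. Under (4) there are thus regular radii tending to infinity along which $J^+\to0$. By (3) the escape probability is zero, and (a) applies.

**Part (c).** We first show that the sphere rule sends the exit measures to the entry measures. At $\partial B_{R_k}$ the exit measures are $j_k^+$ with label $k$ and $j_k^-$ with label $k+1$. After the rule is applied, the measure with label $k+1$ is

$$
\Big(1-\frac{c_k}{J_k^+}\Big)j_k^++c_k\,\frac{j_k^+}{J_k^+}=j_k^+ .
$$

The first term consists of samples that pass outward, and the second of samples turned back from outside. In the same way, the measure with label $k$ is $j_k^-$. If $c_k=0$, all samples pass and the same conclusion holds.

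Let $m^\circ=\bigoplus_km_k$, and let $\mathcal K^\circ$ be the kernel of $T^\circ$. Following lines contributes at most $i_k$ to the $k$-th component of $m^\circ\mathcal K^\circ$, and the sphere rule contributes $j_k^{\rm in}$. So (9) gives $\mathbb P+m^\circ\mathcal K^\circ\le m^\circ$. By (10), the expected visits are bounded by $m^\circ$, and the stopping law is bounded by $\mathbb Q$.

The expected number of passages from label $k$ to label $k+1$ is at most $J_k^+-c_k=(J_k^+-J_k^-)_+$. Together with (8), this gives

$$
\Pr(\text{the label ever exceeds }k)\le\mathbb P(B_{R_k}^c)+(J_k^+-J_k^-)_+=\max\{\mathbb P(B_{R_k}^c),\mathbb Q(B_{R_k}^c)\}. \tag{12}
$$

The right side tends to zero, so the labels are almost surely bounded. Each $m_k$ is finite, so each label is visited finitely often. The chain therefore stops almost surely. Its stopping law is a probability measure bounded by $\mathbb Q$, and so equals $\mathbb Q$.

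The upper bound in (5) follows from (12). The lower bound holds because the initial and final points have laws $\mathbb P$ and $\mathbb Q$. ∎

### A.4 The critical field: proof of Theorem 3.3

Let $p,q$ be the two densities. We identify the source plate with $\mathbb R^D$.

**Step 1: a downward field with critical decay.** Put $t=1+|w|^2$, and let $H$ be a smooth radial function with

$$
\nabla H(w)=\Big(t^{-D/2}-\tfrac12t^{-(D+1)/2}\Big)w .
$$

Then $|\nabla^2H|=O(t^{-D/2})$. Since $t\ge1$, the Laplacian in the $x$ variables satisfies

$$
\begin{aligned}
\Delta_xH&=D(1+z^2)\,t^{-(D+2)/2}-\tfrac12\big(D(1+z^2)-|x|^2\big)t^{-(D+3)/2}\\
&\ge\tfrac12\big(D(1+z^2)+|x|^2\big)t^{-(D+3)/2}\;\ge\;\tfrac12t^{-(D+1)/2}.
\end{aligned}
$$

Choose a smooth probability density $\phi$ with compact support in $\{p>0\}$. Define antisymmetric $N\times N$ matrices by

$$
M(a)\xi=\frac{\big(\xi_z\nabla\phi(a),\;-\nabla\phi(a)\cdot\xi_x\big)}{p(a)},
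$$

with $M(a)=0$ outside the support of $\phi$. Writing $*$ for convolution in $x$, we have

$$
\mathbf W(w):=\int M(a)\nabla H(w-a)\,d\mathbb P(a)=\big(\phi*\nabla_x\partial_zH,\;-\phi*\Delta_xH\big).
$$

This field is smooth and divergence-free. For some $c,C>0$,

$$
|\mathbf W|\le C(1+|w|)^{-D},\qquad W_z\le-c(1+|w|)^{-D-1}. \tag{13}
$$

Now $\int_{\mathbb R^D}|K_z(x,z)|\,dx=\frac12$ for $z\ne0$, so $|E_z^{\rm C}|\le\frac12(\|p\|_\infty+\|q\|_\infty)$ off the plates. The total charge is zero, so $|\mathbf E^{\rm C}|=O(|w|^{-D-1})$ at infinity. By (13), for large $\kappa$ the field

$$
\mathbf E=\mathbf E^{\rm C}+\kappa\mathbf W
$$

has $E_z<0$ off the plates. It is admissible and is $O(|w|^{-D})$. It remains to write it as a superposition of suitable pair fields.

**Step 2: rotations about the pair axes.** Choose nonzero continuous functions $\beta_1,\beta_2,\dots\ge0$ on the target plate, with pairwise disjoint supports in $\{q>0\}$. Let $\Pi_{ab}$ be the orthogonal projection onto $(b-a)^\perp$. On the space of antisymmetric matrices, define

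$$
\mathcal S_{a,k}(A)=\int\beta_k(b)\,\Pi_{ab}A\Pi_{ab}\,d\mathbb Q(b).
$$

We claim that this linear map is invertible. For the Frobenius inner product,

$$
\langle\mathcal S_{a,k}(A),A\rangle=\int\beta_k(b)\,\|\Pi_{ab}A\Pi_{ab}\|^2\,d\mathbb Q(b).
$$

If this vanishes, then $A$, viewed as a two-form, vanishes on $(b-a)^\perp$ for all $b$ in a nonempty open subset of the target plate. Equivalently, $(b-a)\wedge A=0$ for these $b$. The vectors $b-a$ span $\mathbb R^N$, so $u\wedge A=0$ for all $u$. Since $N\ge3$, this forces $A=0$.

The inverse depends continuously on $a$. Put

$$
A_{ab}^k=\beta_k(b)\,\Pi_{ab}\,\mathcal S_{a,k}^{-1}(M(a))\,\Pi_{ab}.
$$

These matrices are antisymmetric and continuous in $(a,b)$, and

$$
A_{ab}^k(b-a)=0,\qquad\int A_{ab}^k\,d\mathbb Q(b)=M(a). \tag{14}
$$

Let $(\chi_k)$ be a locally finite partition of unity on $\mathbb R^N$ by smooth, radial, compactly supported functions. Define

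$$
\mathbf E_{ab}(w)=K(w-a)-K(w-b)+\kappa\sum_k\chi_k(w-a)\,A_{ab}^k\nabla H(w-a).
$$

For each pair, at most one term of the sum is nonzero. For bounded $w$ and $a$, only finitely many $k$ occur, so the sum is jointly continuous in $(a,b,w)$. By (14), $\int\mathbf E_{ab}\,d\pi=\mathbf E^{\rm C}+\kappa\mathbf W$, with absolute convergence in $L^1_{\rm loc}$.

**Step 3: the pair lines join the charges.** Fix $a,b$. The added term has the form $f(|w-a|)A(w-a)$, where $f$ is bounded with compact support, $A$ is antisymmetric, and $A(b-a)=0$. Such a field is divergence-free.

It is classical that every dipole orbit $w_0(\tau)$ off the axis runs from $a$ to $b$ in finite time and with finite length. Indeed, let $\alpha_a<\alpha_b$ be the angles that $w-a$ and $w-b$ make with $b-a$. The flux function $\int_{\alpha_a}^{\alpha_b}\sin^{D-1}\alpha\,d\alpha$ is conserved, is positive, and tends to zero at infinity, so the orbit is bounded. The dipole is a gradient field without zeros, so the orbit tends to the charges. Near each charge the radial singularity dominates, which gives finite time and length.

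The rotations $e^{\vartheta A}$ about $a$ fix the axis and preserve the dipole field. Consequently

$$
w(\tau)=a+e^{\vartheta(\tau)A}(w_0(\tau)-a),\qquad\dot\vartheta=f(|w_0-a|),
$$

is an orbit of $\mathbf E_{ab}$. Every orbit off the axis has this form. It is simple, has finite length, and runs from $a$ to $b$.

Each such orbit crosses the hyperplane bisecting $[a,b]$ exactly once. The added term is tangent to this hyperplane, so the flux through it is the dipole flux, which is a probability measure. Let $\eta_{ab}$ be the law of the orbit through a point drawn from it. Liouville's theorem gives the identity required in §2.2, so $\mathbf E$ is proper.

Finally, $z$ decreases strictly along every line of $\mathbf E$. A trajectory started on $\{z=0\}$ never meets $\{z=L\}$ and never stops. By Theorem 3.2(a) it tends to infinity. ∎

### A.5 The planar case: proof of Theorem 3.4

We construct a stream function for $\mathbf E$ that tends to zero at infinity.

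Let $\eta=\int\eta_{ab}\,d\pi$. This is a probability measure on simple rectifiable arcs, with finite mean length in every ball. Let $n_r(\gamma)$ be the number of points of $\gamma$ on $\partial B_r$. The integral $\int_0^Rn_r(\gamma)\,dr$ is at most the length of $\gamma$ in $B_R$, so $\int n_r\,d\eta<\infty$ for almost every $r$. Fix such an $r$, large enough that $B_r$ contains both supports and $\mathbf E$ is locally bounded on $\Omega=\{|w|>r\}$.

Almost every $\gamma$ makes at most $n_r(\gamma)<\infty$ excursions into $\Omega$. Closing an excursion by the chord between its endpoints gives a rectifiable Jordan curve, whose winding number takes values in $\{0,\pm1\}$. Let $\psi_\gamma$ be the sum of these winding numbers. Then

$$
|\psi_\gamma(w)|\le n_r(\gamma)\,\mathbf 1_{\{|w|\le\max|\gamma|\}}. \tag{15}
$$

For $\mathbf f\in C_c^1(\Omega;\mathbb R^2)$, Green's theorem gives $\int_\gamma\mathbf f\cdot dw=\int\psi_\gamma\operatorname{curl}\mathbf f\,dw$, because the chords do not meet $\Omega$. Integrating against $\eta$, we find that $\psi=\int\psi_\gamma\,d\eta$ satisfies

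$$
\mathbf E=(\partial_z\psi,-\partial_x\psi)\quad\text{in }\Omega .
$$

Thus $\psi$ has a locally Lipschitz representative, which is $C^1$ off the plates. By (15) and dominated convergence,

$$
\sup_{|w|>R}|\psi(w)|\le\int n_r(\gamma)\,\mathbf 1_{\{\max|\gamma|>R\}}\,d\eta\longrightarrow0\qquad(R\to\infty).
$$

The function $\psi$ is constant along field lines in $\Omega$. By continuity, it is constant along any part of a trajectory that stays in $\Omega$. An escaping trajectory therefore has infinite length in $Z=\{w\in\Omega:\psi(w)=0\}$.

But $\nabla\psi=0$ almost everywhere on $Z$, so $\int_Z|\mathbf E|\,dw=0$. By (11), the trajectory almost surely has zero length in $Z$. Escape thus has probability zero, and Theorem 3.2(a) completes the proof. ∎

### A.6 The electrostatic field: proof of Theorem 4.1

**Part (a).** Since $|K|$ is radially decreasing, $\int_{B_R}|K(w-a)|\,dw\le\int_{B_R}|K|\,dw=R$ for all $a$. Hence $\mathbf E\in L^1_{\rm loc}$ and $\operatorname{div}\mathbf E=\mathbb P-\mathbb Q$. The field is smooth off the plates, and $\int|E_z(x,z)|\,dx\le1$ for $z\ne0,L$. It is therefore admissible.

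The total charge is zero, so we may subtract $K(w)$ from the integrand in (1). Rescaling gives

$$
\frac1R\int_{B_{2R}}|\mathbf E|\,dw\le\int\|K(\cdot-a/R)-K\|_{L^1(B_2)}\,d(\mathbb P+\mathbb Q)(a).
$$

The integrand is at most $4$, and it tends to zero for each $a$ by continuity of translations in $L^1_{\rm loc}$. Dominated convergence gives (4).

**Part (b).** Every $R>r$ is regular, and the net flux through $\partial B_R$ is zero. Thus $J^+(R)=\frac12\int_{\partial B_R}|\mathbf E\cdot\mathbf n|\,dS$.

Fix $|a|\le r$ and a unit vector $u$, and put $\omega=(w-a)/|w-a|$. On $\partial B_R$, with $R\ge2r$,

$$
\partial_uK(w-a)=\frac{u-N(u\cdot\omega)\omega}{S_D|w-a|^N},\qquad dS=\frac{|w-a|^{N-1}}{\omega\cdot\mathbf n}\,d\omega,\qquad\omega\cdot\mathbf n\ge\frac{\sqrt3}2 .
$$

The spherical mean of $|u\cdot\omega|$ is at most $N^{-1/2}$. Therefore

$$
\int_{\partial B_R}|\partial_uK(w-a)\cdot\mathbf n|\,dS\le\frac{2/\sqrt3+\sqrt N}{R-r}\le\frac{2\sqrt N}{R-r}.
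$$

Integrate this bound along the segments of an optimal coupling, all of which lie in $\overline B_r$. We get $J^+(R)\le\sqrt N\,W_1(\mathbb P,\mathbb Q)/(R-r)$, and (3) gives the claim.

**Part (c).** Write $\mathbf E=-\nabla V$ with $V\to0$ at infinity. For bounded compactly supported densities, $V$ is continuous and $\mathbf E$ has at most a logarithmic singularity at the plates. In particular, $V\in W^{1,2}_{\rm loc}$. On $\partial B_R$ the dipole expansion reads

$$
V=\frac{\mathbf p\cdot\mathbf n}{S_DR^D}+O(R^{-D-1}),\qquad\mathbf E\cdot\mathbf n=\frac{DV}{R}+O(R^{-D-2}). \tag{16}
$$

Since $\int_{\partial B_1}(\mathbf p\cdot\omega)_+\,d\omega=|\mathbf p|S_{D-1}/D$, it follows that

$$
J^+(R)=\frac{S_{D-1}}{S_D}\frac{|\mathbf p|}R+O(R^{-2}).
$$

With (3), this proves the upper bound.

For the lower bound, we first show that (11) is an equality. Write its left side as $\int f\theta|\mathbf E|\,dw$ with $0\le\theta\le1$. Trajectories start with law $\mathbb P$ and end with law $\mathbb Q$, so $\operatorname{div}(\theta\mathbf E)=\mathbb P-\mathbb Q$. Thus $(1-\theta)\mathbf E\in L^2_{\rm loc}$ is divergence-free. Test it with $\zeta_RV$, where $\zeta_R=\zeta(\cdot/R)$ and $\zeta\in C_c^\infty$ is nonnegative and equal to one on $B_1$:

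$$
\int\zeta_R(1-\theta)|\mathbf E|^2\,dw=\int(1-\theta)V\,\mathbf E\cdot\nabla\zeta_R\,dw=O(R^{-D-1}).
$$

Hence $\theta=1$ almost everywhere on $\{\mathbf E\ne0\}$.

By (16), there is a constant $C$ such that, for large $R$, we have $\mathbf E\cdot\mathbf n>0$ on

$$
Z_R=\{w\in\partial B_R:V(w)>CR^{-D-1}\}.
$$

On the rest of the sphere, $(\mathbf E\cdot\mathbf n)_+=O(R^{-D-2})$. So $\int_{Z_R}\mathbf E\cdot\mathbf n\,dS=J^+(R)+O(R^{-2})$.

A trajectory meets $Z_R$ at most once. Suppose it had two visits, and consider its first return to the sphere after the earlier one. The potential decreases along the trajectory, so at this return it is at least its value at the later visit. The return point thus lies in $Z_R$. But it is reached from outside, which contradicts $\mathbf E\cdot\mathbf n>0$.

Apply the equality in (11) to $f=\xi(|w|)\,\mathbf 1_{\{w\in Z_{|w|}\}}\,\mathbf v\cdot\mathbf n$, where $\xi\ge0$ is any Borel function supported on large radii. By the one-dimensional area formula, the expected number of visits to $Z_R$ equals $\int_{Z_R}\mathbf E\cdot\mathbf n\,dS$ for almost every large $R$. There is at most one visit, and a visit forces an exit from $\overline B_R$. Hence

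$$
e(R)\ge J^+(R)-O(R^{-2})
$$

for almost every large $R$. Monotonicity of $e$ extends this bound to all large $R$. ∎
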